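\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Xh}{\widehat{X}^{\theta}}
\newcommand{\Yh}{\widehat{Y}^{\theta}}
\newcommand{\Zh}{\widehat{Z}^{\theta}}
\newcommand{\eps}{\epsilon_{\theta}}

\title{A short proof of the strong error bound for forward-backward stochastic differential equations simulated with neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
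\maketitle

\noindent\textit{Keywords:} Forward-backward stochastic differential equations, neural networks, Euler-Maruyama scheme, and strong convergence.

\noindent\textit{MSC codes:} 65C30, 60H35, and 60H10.

\begin{abstract}
We consider coupled forward-backward stochastic differential equations simulated with a neural network in place of the solution of the associated partial differential equation. Sheridan-Methven bounded the strong error by a multiple of $\max\{\eps,\Delta t^{1/2}\}$, where $\eps$ is the network's uniform error and $\Delta t$ the time step. We prove this bound from a single recursion $D_{n+1}\le(1+C\Delta t)D_n$, without an intermediate scheme or any existing convergence theorem. The proof gives the bound in mean square and in every dimension, and needs neither a smooth network nor an invertible diffusion. As in the original proofs, the forward coefficients depend on the forward process $X$ and the backward process $Y$. The original setup also allows the drift to depend on the third process $Z$. We show that the bound is then false, and that our recursion proves a corrected version.
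\end{abstract}

\section{Introduction}

Forward-backward stochastic differential equations describe random systems constrained at both ends of a time interval, as happens in finance and in stochastic control. They can be simulated forwards in time once the solution $u$ of an associated partial differential equation is known. In high dimensions $u$ is rarely available, and Raissi~\cite{raissi} substitutes a neural network $\hat u$. The simulated paths then carry one error from the time step $\Delta t$ and another from the network.

The main theorem of Sheridan-Methven~\cite[theorem~3.6]{sm} says that if $\sup|u-\hat u|\le\eps$, then the strong error is $O(\max\{\eps,\Delta t^{1/2}\})$. This indicates how accurate a network should be on each level of a multilevel Monte Carlo simulation. The original proof treats the two errors in separate theorems and then combines them. We show that it is easier to treat them together.

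\subsection{Contributions of this report}

\begin{description}
\item[\normalfont\textit{A short proof:}] Theorem~\ref{thm:main} recovers the bound with fewer hypotheses and in a stronger norm. Only the forward error is propagated from step to step, and the two sources of error enter as the initial value of one recursion.
\item[\normalfont\textit{The scope of the bound:}] The drift is introduced in~\cite{sm} as $a(t,x,y,z)$, but the proofs for coupled processes use $a(t,x,y)$. Proposition~\ref{prop:counter} shows that the theorem is false for general $a(t,x,y,z)$. Theorem~\ref{thm:z} gives a bound for that case, under one further assumption and with one further term.
\end{description}

\subsection{Structure of this report}

Section~\ref{sec:prelim} sets up the problem and reviews earlier work. Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:future} lists some remaining questions, and section~\ref{sec:conclusions} concludes.

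\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Forward-backward stochastic differential equations}\label{sec:fbsde}

Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions, and let $X_0$ be $\mathcal F_0$-measurable and square integrable. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $X_t,Z_t\in\R^d$ and $Y_t\in\R$ we consider on $[0,T]$ the system
\begin{subequations}\label{eq:fbsde}
\begin{align}
\mathrm{d}X_t&=a(t,X_t,Y_t)\dd t+b(t,X_t,Y_t)\dd W_t,\label{eq:forward}\\
\mathrm{d}Y_t&=\phi(t,X_t,Y_t,Z_t)\dd t+Z_t^\top\dd W_t,\qquad Y_T=g(X_T).\label{eq:backward}
\end{align}
\end{subequations}
Following~\cite{sm}, we call $Z$ the hidden process. Throughout, $K$ is a fixed positive constant.

\begin{assumption}\label{as:coeff}
For $f\in\{a,b\}$ and all arguments,
\[
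|f(t,x,y)-f(s,x',y')|\le K\bigl((1+|x|+|y|)|t-s|^{1/2}+|x-x'|+|y-y'|\bigr)
\]
and $|f(t,x,y)|\le K(1+|x|+|y|)$. The function $\phi$ is Borel, with $|\phi(t,x,y,z)|\le K(1+|x|+|y|+|z|)$.
\end{assumption}

\begin{assumption}\label{as:pde}
There is a function $u\in C([0,T]\times\R^d)\cap C^{1,2}([0,T)\times\R^d)$ with $|u(t,0)|\le K$ and $|\nabla u|\le K$ which solves
\begin{equation}\label{eq:pde}
\partial_tu+a^\top\nabla u+\tfrac12\operatorname{trace}(bb^\top\nabla^2u)=\phi(t,x,u,v),\qquad u(T,\cdot)=g,
\end{equation}
where $a$ and $b$ are evaluated at $(t,x,u)$ and $v(t,x)\coloneqq b(t,x,u(t,x))^\top\nabla u(t,x)$.\footnote{The partial differential equation in~\cite{sm} has $\nabla u$ as the last argument of $\phi$. Our proof covers either convention, as it uses only the growth of $\phi$.}
\end{assumption}

Besides basic It\^o calculus, the one result we import is the classical existence theorem.

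\begin{theorem}[{\cite[theorems 5.2.5 and 5.2.9]{ks}}]\label{thm:existence}
Suppose the Borel functions $\mu(t,x)$ and $\sigma(t,x)$ are Lipschitz and of linear growth in $x$, with a constant $K'$ independent of $t$. Then $\mathrm{d}X_t=\mu(t,X_t)\dd t+\sigma(t,X_t)\dd W_t$ has a unique strong solution starting from $X_0$, and
\begin{equation}\label{eq:moment}
\sup_{t\le T}\E(|X_t|^2)\le C\bigl(1+\E(|X_0|^2)\bigr),
\end{equation}
where $C$ depends only on $K'$ and $T$.
\end{theorem}

As $u$ is $K$-Lipschitz in $x$ and $|u(t,x)|\le K(1+|x|)$, this applies to $\mu=a(t,x,u(t,x))$ and $\sigma=b(t,x,u(t,x))$. Let $X$ be the resulting process, and set
\[
Y_t\coloneqq u(t,X_t)\quad\text{and}\quad Z_t\coloneqq v(t,X_t).
\]
By It\^o's formula and \eqref{eq:pde}, the triple $(X,Y,Z)$ solves \eqref{eq:fbsde}. This is the Feynman-Kac solution against which errors are measured, both here and in~\cite{sm}.

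\subsection{Neural networks}

A trained network with parameters $\theta$ is a deterministic function $\hat u\colon[0,T]\times\R^d\to\R$. Put $\Delta t\coloneqq T/N$, $t_n\coloneqq n\Delta t$, and $\Delta W_n\coloneqq W_{t_{n+1}}-W_{t_n}$. The scheme of Raissi, as specified in~\cite[algorithm~2.1]{sm}, is
\begin{subequations}\label{eq:scheme}
\begin{align}
\Xh_{n+1}&\coloneqq\Xh_n+a(t_n,\Xh_n,\Yh_n)\Delta t+b(t_n,\Xh_n,\Yh_n)\Delta W_n,\label{eq:euler}\\
\Yh_n&\coloneqq\hat u(t_n,\Xh_n).
\end{align}
\end{subequations}
For differentiable $\hat u$ the scheme also outputs $\Zh_n\coloneqq\hat v(t_n,\Xh_n)$, where $\hat v\coloneqq b(t,x,\hat u)^\top\nabla\hat u$. We do not need this output until section~\ref{sec:z}.

\begin{assumption}\label{as:network}
The function $\hat u$ is Borel and $\sup_{t,x}|u(t,x)-\hat u(t,x)|\le\eps<\infty$. The initial value $\Xh_0$ is $\mathcal F_0$-measurable and $\E(|X_0-\Xh_0|^2)\le K\Delta t$.
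\end{assumption}

\begin{remark}
Assumptions~\ref{as:coeff}--\ref{as:network} are all among the hypotheses of~\cite[theorem~3.6]{sm}. That theorem further assumes that $d=1$, that $\Xh_0=X_0$, that $b$ has a bounded inverse, that $\phi$ is Lipschitz in space and H\"older in time, and that $u$, $\hat u$, and $\nabla\hat u$ are bounded. We use none of these further conditions.
\end{remark}

\subsection{Previous research}

Decoupling \eqref{eq:fbsde} through $u$ is the four step scheme of Ma, Protter, and Yong~\cite{mpy}. Inserting a numerical approximation of $u$ into the Euler-Maruyama scheme goes back to Douglas, Ma, and Protter~\cite{dmp}, and was developed by Milstein and Tretyakov~\cite{mt}. These are the closest predecessors of the bound, and they concern particular solvers for \eqref{eq:pde} under stronger smoothness assumptions. For forward equations, Morkisz and Przyby{\l}owicz~\cite{mp} bound the error of Euler schemes with inexact coefficients by the discretisation error plus the noise level. A different line of work bounds the error by a training loss or a residual; see Han and Long~\cite{hl}, Bender and Flierl~\cite{bf}, and X.~Zhang~\cite{xz}. Those bounds require weak coupling, monotonicity, or more regularity of $u$.

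Sheridan-Methven~\cite{sm} introduces an intermediate scheme $(\widehat X,\widehat Y)$, which is \eqref{eq:scheme} run with $u$ in place of $\hat u$. A first Gr\"onwall argument compares this with $(X,Y)$ \cite[theorem~3.4]{sm}, and a second compares it with $(\Xh,\Yh)$ \cite[theorem~3.5]{sm}. The first expands both the forward and the backward error into integrals. It must therefore estimate the error in $Z$, using regularity of $\nabla u$ in space and time. It also treats $\widehat Y_n=u(t_n,\widehat X_n)$ as an Euler-Maruyama sum, which leaves a remainder to be controlled.

One could replace the first argument by the classical Euler-Maruyama theorem~\cite[theorem~10.2.2]{kp}, applied to the decoupled equation. That route has three parts: a proof that $u$ is H\"older continuous in time, the classical theorem, and the comparison of the two schemes. The proof below needs none of them. It contains the classical mean square estimate as a special case, obtained by taking $a$ and $b$ independent of $y$ and $\phi=g=u=\hat u=0$. The coupling and the network add only the triangle inequality \eqref{eq:lookup} and the $Y$ term in \eqref{eq:increments} to the proof of that special case.

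The individual estimates are standard, and we claim only their arrangement. The splitting \eqref{eq:lookup} is customary for methods based on the four step scheme. Increment bounds such as \eqref{eq:increments} are familiar from J.~Zhang~\cite{jz}. Expanding the squared error over one step, so that the martingale cross term vanishes, is the device behind Milstein's mean square convergence theorem~\cite{milstein}.

\section{Numerical analysis}\label{sec:analysis}

\subsection{Convenient notation}

\begin{definition}
We write $p\preceq q$ if $p\le Cq$ for a constant $C$ depending only on $K$, $T$, and $\E(|X_0|^2)$. In particular $C$ is independent of $n$, $N$, $\eps$, and $\hat u$, and we have $\Delta t^2\preceq\Delta t$.
\end{definition}

\subsection{Strong error bounds for coupled processes}

\begin{theorem}\label{thm:main}
Under assumptions~\ref{as:coeff}--\ref{as:network}, for all $N\ge1$ and $0\le n\le N$,
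\begin{equation}\label{eq:main}
\E\bigl(|X_{t_n}-\Xh_n|^2+|Y_{t_n}-\Yh_n|^2\bigr)\preceq\eps^2+\Delta t,
\end{equation}
and consequently
\begin{equation}\label{eq:mainL1}
\E\bigl(|X_{t_n}-\Xh_n|+|Y_{t_n}-\Yh_n|\bigr)\preceq\max\{\eps,\Delta t^{1/2}\}.
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
e_n\coloneqq X_{t_n}-\Xh_n\quad\text{and}\quad D_n\coloneqq\E(|e_n|^2)+\eps^2+\Delta t.
\]
Adding and subtracting $u(t_n,\Xh_n)$ gives
\begin{equation}\label{eq:lookup}
|Y_{t_n}-\Yh_n|=|u(t_n,X_{t_n})-\hat u(t_n,\Xh_n)|\le K|e_n|+\eps,
\end{equation}
so the left side of \eqref{eq:main} is $\preceq D_n$. As $D_0\preceq\eps^2+\Delta t$, it suffices to show that $D_n\preceq D_0$.

Fix $n<N$ with $D_n<\infty$, and let $t\in[t_n,t_{n+1})$. By linear growth and $|\nabla u|\le K$, the value $Y_t$ and the four integrands $a$, $b$, $\phi$, and $Z_t$ in \eqref{eq:fbsde} all have norm $\preceq1+|X_t|$. Hence \eqref{eq:moment}, the Cauchy-Schwarz inequality, and the It\^o isometry give
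\begin{equation}\label{eq:increments}
\E\bigl(|X_t-X_{t_n}|^2+|Y_t-Y_{t_n}|^2\bigr)\preceq\Delta t.
\end{equation}
Let $\alpha_t\coloneqq a(t,X_t,Y_t)-a(t_n,\Xh_n,\Yh_n)$, and define $\beta_t$ in the same way from $b$. Assumption~\ref{as:coeff} and \eqref{eq:lookup} give
\[
|\alpha_t|+|\beta_t|\preceq(1+|X_t|)\Delta t^{1/2}+|X_t-X_{t_n}|+|Y_t-Y_{t_n}|+|e_n|+\eps,
\]
and so, using \eqref{eq:moment} and \eqref{eq:increments},
\begin{equation}\label{eq:defect}
\E\bigl(|\alpha_t|^2+|\beta_t|^2\bigr)\preceq D_n.
\end{equation}

Subtracting \eqref{eq:euler} from \eqref{eq:forward} gives $e_{n+1}=e_n+A_n+B_n$, where $A_n\coloneqq\int_{t_n}^{t_{n+1}}\alpha_t\dd t$ and $B_n\coloneqq\int_{t_n}^{t_{n+1}}\beta_t\dd W_t$. By \eqref{eq:defect} we have $\E(|A_n|^2)\preceq\Delta t^2D_n$ and $\E(|B_n|^2)\preceq\Delta t\,D_n$. Also $\E(e_n^\top B_n)=0$, because $e_n$ is $\mathcal F_{t_n}$-measurable. Expanding the square and using the Cauchy-Schwarz inequality,
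\[
D_{n+1}-D_n=2\,\E(e_n^\top A_n)+\E(|A_n+B_n|^2)\preceq D_n^{1/2}(\Delta t^2D_n)^{1/2}+\Delta t\,D_n\preceq\Delta t\,D_n.
\]
Thus $D_{n+1}\le(1+C\Delta t)D_n$, with $C$ independent of $n$ and $N$. By induction every $D_n$ is finite and $D_n\le\exp(CT)D_0$. This proves \eqref{eq:main}, and \eqref{eq:mainL1} follows by Jensen's inequality.
\end{proof}

The bound \eqref{eq:mainL1} is~\cite[theorem~3.6]{sm}, whose proof is now complete. Taking $\hat u=u$ in \eqref{eq:main} gives~\cite[theorem~3.4]{sm}. The other intermediate result, \cite[theorem~3.5]{sm}, is useful for multilevel Monte Carlo and follows from the same recursion.

\begin{corollary}
Let $(\widehat X,\widehat Y)$ be given by \eqref{eq:scheme} with $u$ in place of $\hat u$, and with $\widehat X_0=\Xh_0$. Under assumptions~\ref{as:coeff}--\ref{as:network},
\[
\E\bigl(|\widehat X_n-\Xh_n|^2+|\widehat Y_n-\Yh_n|^2\bigr)\preceq\eps^2.
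\]
\end{corollary}

\begin{proof}
Now take $e_n\coloneqq\widehat X_n-\Xh_n$ and $D_n\coloneqq\E(|e_n|^2)+\eps^2$. As in \eqref{eq:lookup}, $|\widehat Y_n-\Yh_n|\le K|e_n|+\eps$. The differences $\alpha_t$ and $\beta_t$ between the coefficients of the two schemes at step $n$ therefore have norm $\preceq|e_n|+\eps$. So \eqref{eq:defect} holds, and the last paragraph of the proof above gives $D_n\preceq D_0=\eps^2$.
\end{proof}

The maximum over the grid can also be taken inside the expectation.

\begin{corollary}
Under assumptions~\ref{as:coeff}--\ref{as:network},
\[
\E\Bigl(\max_{n\le N}\bigl(|X_{t_n}-\Xh_n|^2+|Y_{t_n}-\Yh_n|^2\bigr)\Bigr)\preceq\eps^2+\Delta t.
\]
\end{corollary}

\begin{proof}
In the notation of the proof of theorem~\ref{thm:main}, $e_n=e_0+\int_0^{t_n}\alpha_t\dd t+\int_0^{t_n}\beta_t\dd W_t$. The Cauchy-Schwarz inequality and Doob's $L^2$ inequality give
\[
\E\bigl(\max_{n\le N}|e_n|^2\bigr)\le3\,\E(|e_0|^2)+\int_0^T\E\bigl(3T|\alpha_t|^2+12|\beta_t|^2\bigr)\dd t.
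\]
By \eqref{eq:defect} this is $\preceq\max_nD_n\preceq\eps^2+\Delta t$. The bound for $Y$ follows from \eqref{eq:lookup}.
\end{proof}

\subsection{Coupling through the hidden process}\label{sec:z}

Suppose now that the drift is $a(t,x,y,z)$, evaluated at $z=Z_t$ in \eqref{eq:forward}, at $z=v$ in \eqref{eq:pde}, and at $z=\Zh_n$ in \eqref{eq:euler}. Assumption~\ref{as:coeff} for $a$ is then read with the pair $(y,z)$ in place of $y$. The gradient of the network now steers the simulation, and $\eps$ does not control that gradient.

\begin{proposition}\label{prop:counter}
Take $d=T=1$, $X_0=\Xh_0=0$, $a=|z|$, $b=1$, and $\phi=g=0$, so that $u=0$ and $(X,Y,Z)=(W,0,0)$. For $0<\epsilon\le\frac12$ and $0<\lambda\le1/\epsilon$ let
\[
\hat u(t,x)\coloneqq\epsilon(1-t)\sin(\lambda x).
\]
Then $\sup|u-\hat u|=\epsilon$ and $|\nabla\hat u|\le1$, but for every $N$
\[
\E(|X_T-\Xh_N|)\ge\epsilon\lambda/8.
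\]
\end{proposition}

\begin{proof}
The scheme is $\Xh_{n+1}=\Xh_n+|\Zh_n|\Delta t+\Delta W_n$, with $\Zh_n=\epsilon\lambda(1-t_n)\cos(\lambda\Xh_n)$. Put $c_n\coloneqq\E(\cos(2\lambda\Xh_n))$ and $r\coloneqq2\lambda^2\Delta t$. Averaging over the independent Gaussian increment, and then using $|\Zh_n|\le\epsilon\lambda$,
\[
c_{n+1}=\exp(-r)\,\E\bigl(\cos(2\lambda\Xh_n+2\lambda|\Zh_n|\Delta t)\bigr)\ge\exp(-r)(c_n-\epsilon r).
\]
Since $c_0=1$ and $(1+r)\exp(-r)\le1$, induction gives $c_n\ge-\epsilon$. Hence
\[
\E(|\cos(\lambda\Xh_n)|)\ge\E(\cos^2(\lambda\Xh_n))=\tfrac12(1+c_n)\ge\tfrac14,
\]
and therefore
\[
\E(|X_T-\Xh_N|)=\sum_{n=0}^{N-1}\E(|\Zh_n|)\Delta t\ge\frac{\epsilon\lambda}{4}\sum_{n=0}^{N-1}(1-t_n)\Delta t\ge\frac{\epsilon\lambda}{8}.\qedhere
\]
\end{proof}

These data satisfy all the hypotheses of~\cite[theorem~3.6]{sm}, with $\eps=\epsilon$ and with constants independent of $\epsilon$ and $\lambda$. For $\lambda=1/\epsilon$ the error stays at least $\frac18$ while $\eps$ and $\Delta t$ tend to zero. So \eqref{eq:mainL1} is false for general drifts depending on $z$.

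\begin{remark}
Requiring a small training loss does not exclude the example. The loss in~\cite{raissi,sm} sums, over a batch of paths, squared terminal mismatches and the squares of the residuals, which here are $R_n\coloneqq\Yh_{n+1}-\Yh_n-\Zh_n\Delta W_n$. The terminal terms vanish because $\hat u(T,\cdot)=g$. As $|\partial_t\hat u|\le1$, $|\partial_x\hat u|\le1$, and $|\partial_x^2\hat u|\le\lambda$, Taylor's theorem gives $|R_n|\le2\Delta t+\frac\lambda2(\Delta t+|\Delta W_n|)^2$. The expected loss per path is thus $\preceq(1+\lambda^2)\Delta t$, which tends to zero as $N\to\infty$.
\end{remark}

To obtain a valid bound we include the error in $v$. We also need $v$ to be regular, as it is for example in the setting of Bender and Flierl~\cite[lemma~2.6]{bf}.

\begin{assumption}\label{as:z}
The network is differentiable in $x$, and for all $s,t<T$ and $x,x'\in\R^d$,
\[
|v(t,x)-\hat v(t,x)|\le\delta_\theta<\infty\quad\text{and}\quad|v(t,x)-v(s,x')|\le K\bigl((1+|x|)|t-s|^{1/2}+|x-x'|\bigr).
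\]
\end{assumption}

\begin{theorem}\label{thm:z}
For a drift $a(t,x,y,z)$, under assumptions~\ref{as:coeff}--\ref{as:network} and~\ref{as:z},
\[
\E\bigl(|X_{t_n}-\Xh_n|^2+|Y_{t_n}-\Yh_n|^2\bigr)\preceq\eps^2+\delta_\theta^2+\Delta t.
\]
\end{theorem}

\begin{proof}
The drift $a(t,x,u(t,x),v(t,x))$ is Lipschitz and of linear growth in $x$, so $(X,Y,Z)$ is constructed as in section~\ref{sec:fbsde} and satisfies \eqref{eq:moment}. Follow the proof of theorem~\ref{thm:main} with $\delta_\theta^2$ added to $D_n$. The only change is that the bound on $|\alpha_t|$ gains the term
\[
|Z_t-\Zh_n|\le K\bigl((1+|X_t|)\Delta t^{1/2}+|X_t-X_{t_n}|+|e_n|\bigr)+\delta_\theta.
\]
Its second moment is $\preceq D_n$ by \eqref{eq:moment} and \eqref{eq:increments}. So \eqref{eq:defect} still holds, and $D_n\preceq D_0$ as before.
\end{proof}

In proposition~\ref{prop:counter} we have $v=0$ and may take $\delta_\theta=\epsilon\lambda$, so the order of the new term cannot be improved.

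\section{Future research}\label{sec:future}

Like~\cite{sm}, we assume the accuracy $\eps$ and do not derive it from the training procedure. Our counterexample is nonlinear in $z$, and does not determine the best bound in terms of $\eps$ for drifts affine in $z$. It would also be useful to know whether an equally short recursion bounds the four-way differences of nested multilevel Monte Carlo, which are studied numerically in~\cite{sm}.

\section{Conclusions}\label{sec:conclusions}

In the scheme \eqref{eq:scheme}, the backward error is controlled at each grid point by the forward error and $\eps$. The backward equation is needed only to show that $Y$ moves by $O(\Delta t^{1/2})$ over one step. With these two facts, a single recursion proves the bound $O(\max\{\eps,\Delta t^{1/2}\})$ of~\cite{sm}. When the drift also depends on the hidden process that bound can fail, and the same recursion gives a replacement which includes the error in that process.

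\end{document}
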